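\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,algorithm,algorithmic,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KD}{\texttt{KD}}
\newcommand{\KI}{\texttt{KI}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\gapstar}{\mathrm{gap}^*}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{From Expected Regret to Regret Tails in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which tail bounds on the cumulative regret $R_K$ can be obtained from a bound on $\E[R_K]$ alone, in episodic Markov decision processes with no structural assumption. We first give a wrapper that takes an arbitrary learning algorithm and, without knowing its regret, produces one with an exponential and then sub-Weibull tail above an instance-dependent baseline. The wrapper applies to model-free methods and to function approximation, and it has an anytime version.

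We then determine the limits of all such conversions. For expected regret $K^\beta$ with $\beta\ge1/2$, one summability condition characterizes, up to constants, the sequences of regret quantiles that can be guaranteed simultaneously on every model class. For every $\beta\in[0,1)$, the best high-probability exponent implied by expected regret $K^\beta$ is exactly $\max\{\beta,1/(3-2\beta)\}$. In particular, a class can have bounded expected regret and a constant $Q^*$-gap, and still force regret $\widetilde\Omega(K^{1/3})$ with probability greater than $1/K$ on every algorithm.
\end{abstract}

\section{Introduction}

We study online reinforcement learning (RL) over $K$ episodes of an unknown finite-horizon Markov decision process (MDP). Bounds on the expected regret $\E[R_K]$ are known for many model classes. A learner is often deployed only once, however, and then the relevant quantity is the probability $\PP(R_K\ge x)$ of a bad run. A bound on the mean controls this probability only at the rate $1/x$, and asymptotically optimal bandit algorithms can have tails that heavy \citep{fan}.

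\citet{km} asked whether the whole regret distribution in RL can be controlled in an instance-dependent way. For tabular MDPs they enlarged the exploration bonuses of UCBVI and $Q$-learning. The resulting algorithms have expected regret of order $K^\alpha/\gapstar$, a sub-Gaussian tail at moderate $x$, and a sub-Weibull tail at large $x$. \citet{lo} then obtained sharper bounds, valid at all confidence levels at once, with a different bonus. Both analyses are specific to one family of tabular algorithms.

This leaves a basic question open. \emph{Is a light tail an additional property that must be established for each model class, or does it follow from small expected regret?} We answer it with two reductions and two lower bounds. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Any algorithm can be given a light tail.} Our first wrapper needs no regret bound and no gap as input. On each instance it multiplies the expected regret by $\mathcal O(K^\alpha\log K)$ and gives a two-regime tail that decays at least as fast as that of \citet{km}, up to constants. If optimal actions are unique, the scale of the first regime is $\mathcal O(H^2/\gapstar)$, whatever the size of the MDP (Theorem~\ref{thm:race}, Corollary~\ref{cor:two}).

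\item \textbf{The attainable worst-case tails are characterized by one inequality.} If expected regret $\sqrt{DK}$ is possible, then quantiles $x_1\le x_2\le\cdots$ at levels $e^{-1},e^{-2},\dots$ can be guaranteed, up to a constant factor, whenever $\sum_jDK/x_j\le x_1$. On some classes this condition is also necessary. An analogous statement holds for every exponent $\beta\in[1/2,1)$ (Theorem~\ref{thm:profile}).

\item \textbf{There is a phase transition at $\sqrt K$.} Expected regret $K^\beta$ implies high-probability regret $K^{\max\{\beta,1/(3-2\beta)\}}$, and this exponent cannot be improved (Theorem~\ref{thm:exponent}). For $\beta<1/2$ the hard MDPs have $\gapstar=1/2$. Thus, once the bound may not depend on the numbers of states and actions, a $Q^*$-gap does not keep the tail near the mean.
\end{itemize}

\section{Related Work}

\paragraph{Tail behavior of regret.}
For multi-armed bandits, \citet{ams} and \citet{fan} showed that small expected regret can come with polynomial tails. \citet{slzz22,slzz23} designed light-tailed policies and identified the optimal trade-offs in $K$. In tabular RL, \citet{km} treat a $K$-dependent (\KD) and a $K$-independent (\KI) bonus for UCBVI, and a \KD\ bonus for $Q$-learning. We keep their terminology. \citet{lo} prove gap-free and gap-dependent tabular bounds uniformly in the confidence level $\delta$. For $A$-armed bandits they obtain $\mathcal O(\sqrt{AK}\log(1/\delta))$, which confirms a conjecture of \citet[Section~17.1]{ls}. Corollary~\ref{cor:sum} shows that the analogue of this conjecture for general classes is false, and identifies the exact correction. \citet{ji} show that, in bandits with many optimal arms, algorithms with near-minimax expected regret cannot attain the same bound with high probability. Theorem~\ref{thm:exponent} gives a separation in the exponent of $K$ that applies to all algorithms.

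\paragraph{Combining copies of an algorithm.}
Running independent copies to raise confidence is a classical idea. \citet{amm} use the median copy of a bandit algorithm as an estimate inside a corralling scheme. The closest reduction to ours is that of \citet[Section~5]{cdp}. They combine duplicates by an upper-confidence rule, turning an in-expectation bound into a bound at one prescribed confidence level. The qualitative fact that exponents $\beta\ge1/2$ survive such a conversion is therefore not new. Algorithm~\ref{alg:index} follows their idea, using copies tuned to different accuracies and a $1/n$ bonus of the kind used by \citet{slzz22} and \citet{lo}.

Algorithm~\ref{alg:race} is related to regret balancing \citep{app}. Without prior regret bounds, \citet{pdg} combine $m$ arbitrary learners with regret $\tO(d_*m\sqrt K+d_*^2\sqrt{mK})$, where the best learner has regret $d_*\sqrt n$. We use the fact that our learners are identically distributed. This gives $\mathcal O(d_*\sqrt{mK})$ from an expected regret of $d_*\sqrt n$, and it allows rates below $\sqrt K$.

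\paragraph{Instance-dependent analysis and function approximation.}
Logarithmic gap-dependent regret is known for $Q$-learning \citep{yyd} and for linear MDPs \citep{hzg}. We use these results, and the worst-case bounds of \citet{zcld} and \citet{jywj}, only as inputs to our reductions. Our use of the gap to control a variance parallels the margin condition in classification \citep{mn}.

\section{Problem Formulation}

An MDP $M$ has horizon $H$, initial state $s_0$, and state and action spaces of arbitrary size. Rewards may be random and unknown. We normalize so that the \emph{return} $G$ of an episode lies in $[0,1]$. In the \emph{usual units}, where each step has reward in $[0,1]$, regrets and gaps are $H$ times larger.

A policy $\pi=\{\pi_h\}_{h=0}^{H-1}$ is deterministic and Markov, and the learner may choose it at random. With the standard value functions, put
\[
\Delta(\pi)=V_0^*(s_0)-V_0^\pi(s_0),\qquad \gap_h(s,a)=V_h^*(s)-Q_h^*(s,a),\qquad R_K=\sum_{k=1}^K\Delta(\pi^k),
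\]
where $\pi^k$ is the policy of episode $k$. Let $\gapstar$ be the infimum of the positive gaps, capped at $1$.

A \emph{base algorithm} $\Alg=(\Alg_n)_{n\ge1}$ consists of a learner $\Alg_n$ for each number of episodes $n$. We measure its performance on $M$ by
\[
\rho_M(n)=\max\Big\{1,\ \max_{t\le n}\E_M^{\Alg_t}[R_t]\Big\}.
\]
For $D\ge1$ and $\beta\in[0,1)$, a class $\mathcal M$ of MDPs has \emph{rate $(D,\beta)$} if some base algorithm satisfies $\rho_M(n)\le D^{1-\beta}n^\beta$ for all $M\in\mathcal M$ and all $n$.

A trajectory is \emph{consistent} with $\pi$ if $a_h=\pi_h(s_h)$ for every $h$. Let $\dis(\pi,\pi')$ be the probability that a trajectory of $\pi$ is not consistent with $\pi'$. The \emph{comparison scale} $\omega_M(n)$ is the smallest $\omega\ge1$ such that
\begin{equation}\label{eq:omega}
2\,\dis(\pi,\pi')\le\frac\omega2\big(\Delta(\pi)+\Delta(\pi')\big)+\frac{\omega^2}{n}\qquad\text{for all }\pi,\pi'.
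\end{equation}
By Lemma~\ref{lem:audit},
\begin{equation}\label{eq:omega-bounds}
\omega_M(n)\le\sqrt{2n}\ \text{ always},\qquad \omega_M(n)\le 4/\gapstar\ \text{ if the optimal action is unique at every }(s,h).
\end{equation}
Logarithms are natural. The letters $c,C$ denote positive constants that depend only on their subscripts.

\section{Main Results}

Section~\ref{sec:instance} gives the instance-dependent reduction. Section~\ref{sec:profile} characterizes the attainable worst-case tails, and Section~\ref{sec:exponent} identifies the high-probability exponent.

\subsection{Instance-dependent tail bound: a race between audited copies}\label{sec:instance}

Independent copies make it likely that most runs are good, but a single bad run still adds its whole regret to the total. We therefore compare every copy with a reference policy and pause the copies that fall behind.

To \emph{audit} $\pi$ against $\pi'$, we play one episode of each. From the trajectories $\tau,\tau'$ and returns $G,G'$ we form
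\[
Z(\pi,\pi')=G'\,\one\{\tau'\text{ is not consistent with }\pi\}-G\,\one\{\tau\text{ is not consistent with }\pi'\}.
\]
This is an unbiased estimate of $\Delta(\pi)-\Delta(\pi')$, and it vanishes unless the two policies are seen to disagree.

Algorithm~\ref{alg:race} has two parameters, an even integer $m\ge2$ and a growth exponent $\theta\in[0,1]$. Stage $i\ge0$ uses $m_i$ copies of length $n_i$, where
\[
T_i=m2^i,\qquad m_i=m2^{\lceil\theta i\rceil},\qquad n_i=T_i/m_i.
\]
Note that $n_0=1$ and $n_i\le n_{i+1}\le2n_i$.

\begin{algorithm}[ht]
\caption{Audited race}\label{alg:race}
\begin{algorithmic}[1]
\STATE \textbf{Input:} base algorithm $\Alg$, parameters $m,\theta$.
\STATE \textbf{Init:} let $\nu_0$ be the point mass at an arbitrary policy.
\FOR{$i=0,1,2,\dots$}
\STATE Start $m_i$ fresh, independent copies of $\Alg_{n_i}$, each with deficit $0$.
\WHILE{fewer than $m_i/2$ copies have finished their $n_i$ steps}
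\STATE \textbf{Selection:} take an unfinished copy of smallest deficit, and let $\pi$ be the policy it proposes.
\STATE \textbf{Execution:} play $\pi$ and give the trajectory to that copy.
\STATE \textbf{Audit:} draw $\pi'\sim\nu_i$, compute $Z(\pi,\pi')$ from two new episodes, and add it to the deficit of the copy. These two episodes are shown to no copy.
\ENDWHILE
\STATE \textbf{Update:} let $\nu_{i+1}$ be uniform on the list of $T_i/2$ proposals of the finished copies.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The regret $R_K$ counts all episodes, including audits. Let $I$ be the smallest $i\ge0$ with $T_i\ge K$, and define
\[
B_K=\sum_{i=0}^Im_i\,\rho_M(n_i),\qquad w_K=\rho_M(n_I)+\omega_M(n_I).
\]

\begin{theorem}\label{thm:race}
For every base algorithm, every MDP $M$, every $K\ge1$, $u\ge0$ and $\ell\in\{0,\dots,I\}$, Algorithm~\ref{alg:race} satisfies
\[
\PP\big(R_K>C\,(B_K+T_\ell+u\,w_K)\big)\le2e^{-u}+2\sum_{i=\ell}^Ie^{-m_i/24}.
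\]
\end{theorem}

The baseline $B_K$ bounds the expected regret of all the copies together. The fluctuation scale $w_K$ is that of a \emph{single} copy. The index $\ell$ marks a burn-in period and appears only in the analysis.

\begin{prop}\label{prop:mean}
In the setting of Theorem~\ref{thm:race}, $\E[R_K]\le7B_K$.
\end{prop}

\begin{cor}\label{cor:two}
Fix $\alpha\in(0,1)$. Let \KD\ denote the choice $(m,\theta)=(2\lceil12K^\alpha\rceil,0)$ and \KI\ the choice $(m,\theta)=(2,\alpha)$. Put $b_K=K^\alpha\rho_M(K)\log(eK)$ and $\omega_K=\omega_M(n_I)$. Then $\E[R_K]\le Cb_K$, and for all $x\ge Cb_K$,
\[
\PP(R_K\ge x)\le2\exp\Big(-\frac{cx}{\omega_K}\Big)+C_\alpha
\begin{cases}
\exp(-cK^\alpha),&\KD,\\
\exp(-cx^\alpha),&\KI.
\end{cases}
\]
Here $\omega_K\le\sqrt{2K^{1-\alpha}}$ always, and $\omega_K\le4/\gapstar$ if optimal actions are unique.
\end{cor}

\begin{proof}
In both cases $2^I\le K$, $n_I\le K^{1-\alpha}$ and $m_I\le26K^\alpha$. Hence $T_0\le B_K\le Cb_K$, and the claims about $\E[R_K]$ and $\omega_K$ follow from Proposition~\ref{prop:mean} and \eqref{eq:omega-bounds}.

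We may assume $x\le K$. Let $C_0\ge1$ be the constant of Theorem~\ref{thm:race}, and take $u=x/(4C_0w_K)$. If $x/b_K$ exceeds a large enough constant, then $C_0B_K\le x/4$ and $u\ge\min\{cx/\omega_K,K^\alpha\}$. For \KD, take $\ell=0$. The sum in the theorem is then at most $(I+1)e^{-K^\alpha}$. For \KI, take the largest $\ell$ with $T_\ell\le x/(4C_0)$. Then $T_\ell>x/(8C_0)$ and $m_i\ge T_i^\alpha$, so the sum is at most $C_\alpha e^{-cx^\alpha}$.
\end{proof}

We compare this with \citet[Corollary~1]{km}, in the usual units. Their first regime has exponent $x^2/(H^3K)$. Ours has exponent at least $cx/(HK^{(1-\alpha)/2})$, which is no smaller, up to a constant, throughout their sub-Gaussian range. For \KI, the sub-Weibull term dominates from order $\sqrt K$ onward, compared with $K^{1/(2-\alpha)}$ in their bound. The main difference is that the base algorithm and the MDP are now arbitrary. We give two examples, in each of which $\Alg_n$ is run with failure probability polynomially small in $n$.
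\begin{itemize}[leftmargin=*]
\item Optimistic $Q$-learning has expected regret $\tO(H^6SA/\gapstar)$ with $S$ states and $A$ actions \citep{yyd}. This gives a \KI\ tail bound with baseline $\tO(H^6SAK^\alpha/\gapstar)$ for a method that estimates no transition model.
\item In $d$-dimensional linear MDPs, LSVI-UCB has expected regret $\tO(d^3H^5/\gapstar)$ \citep{hzg}. If optimal actions are unique, the \KI\ wrapper satisfies $\PP(R_K\ge x)\le C_\alpha e^{-c(x/H)^\alpha}$ for all $K$ and all $x\ge\tO(d^3H^5K^\alpha/\gapstar)$.
\end{itemize}
The generality has costs. The wrapper stores $m_i$ copies and the proposals of the previous stage, and we have not optimized constants. In tabular MDPs, the dedicated gap-dependent bound of \citet{lo} does not need unique optimal actions. Theorem~\ref{thm:exponent} shows that no general reduction can dispense with that assumption.

\subsection{Worst-case tail bounds: all confidence levels at once}\label{sec:profile}

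A \emph{profile} is a sequence $1\le x_1\le\dots\le x_J$. An algorithm \emph{meets} the profile on $\mathcal M$ if
\[
\PP_M(R_K>x_j)\le e^{-j}\qquad\text{for all }M\in\mathcal M\text{ and }j\le J.
\]
Write $q=\beta/(1-\beta)$. Algorithm~\ref{alg:index} uses one copy for each entry of the profile.

\begin{algorithm}[ht]
\caption{Budgeted copies}\label{alg:index}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, a base algorithm of rate $(D,\beta)$, a profile with $x_J\le K$.
\STATE \textbf{Init:} $\eps_j=x_j/K$, $n_j=\lceil D\eps_j^{-1-q}\rceil$ and $b_j=17\eps_jn_j$. Copy $j$ runs $\Alg_{n_j}$ and starts afresh after every $n_j$ of its own episodes. Let $Y_j(t)$ be its total return after $t$ of them, and set $t_j=0$.
\FOR{$k=1,\dots,K$}
\STATE Play one episode of a copy maximizing $(Y_j(t_j)+b_j)/t_j$, read as $+\infty$ if $t_j=0$. Increase its counter $t_j$ by one.
\ENDFOR
\end{algorithmic}
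\end{algorithm}

\begin{theorem}\label{thm:profile}
Let $\beta\in[1/2,1)$, $D\ge1$ and $K\ge1$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item Suppose that $x_J\le K$ and
\begin{equation}\label{eq:budget}
D\sum_{j=1}^J\Big(\frac K{x_j}\Big)^q\le x_1.
\end{equation}
Then Algorithm~\ref{alg:index} meets the profile $(53x_j)_{j\le J}$ on every class of rate $(D,\beta)$.
\item There is a finite class of finite MDPs, with $H=2$ and rate $(C_\beta D,\beta)$, with the following property. If any algorithm meets a profile with $x_J\le K/16$ on this class, then
\[
D\sum_{j=1}^J\Big(\frac K{x_j}\Big)^q\le90\cdot4^q\,x_1.
\]
\end{enumerate}
\end{theorem}

Multiplying a profile by $\lambda$ divides the ratio of the two sides of \eqref{eq:budget} by $\lambda^{1+q}$. So (a) and (b) match up to a constant factor in the profile.

\begin{cor}\label{cor:sum}
Let $1\le\psi(1)\le\psi(2)\le\cdots$. The following are equivalent.
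\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For all $D,K$ and every class of rate $(D,1/2)$, some algorithm has $\PP_M(R_K>C_\psi\sqrt{DK}\,\psi(j))\le e^{-j}$ for all $j\ge1$ and all $M$ in the class.
\item $\sum_j1/\psi(j)<\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
Given (ii), take $x_j=\lambda\sqrt{DK}\psi(j)$ with $\lambda^2=1+\sum_j1/\psi(j)$, and apply part (a) to the entries that are at most $K$. The remaining entries are met trivially. Given (i), part (b) with $D=1$ bounds a partial sum of $1/\psi(j)$ uniformly in $K$, and the length of this partial sum tends to infinity with $K$.
\end{proof}

Thus, with $u=\log(e/\delta)$, the bound $\mathcal O(\sqrt{DK}\,u\log^2(eu))$ can always be achieved for all $\delta$ at once. The bandit bound $\mathcal O(\sqrt{DK}\,u)$ cannot.

Condition \eqref{eq:budget} implies $n_j\le K$, so part (a) uses the rate only for $n\le K$, and factors of $\log K$ may be absorbed into $D$. In the usual units, the expected regret $\tO(\sqrt{H^3SAn})$ of \citet{zcld}, which holds for every $n$, therefore gives
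\[
\PP\Big(R_K>\tO\big(\sqrt{H^3SAK}\big)\log(e/\delta)\Big)\le\delta\qquad\text{for all }\delta\in(0,1).
\]
The corresponding bound of \citet{lo} has smaller logarithmic factors but an additive term quadratic in $S$. For linear MDPs, the bound of \citet{jywj} gives $\tO(\sqrt{d^3H^4K})\log(e/\delta)$ in the same way.

\subsection{The high-probability exponent}\label{sec:exponent}

\begin{theorem}\label{thm:exponent}
Let $\beta\in[0,1)$ and $\gamma=\max\{\beta,1/(3-2\beta)\}$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item For every class of rate $(D,\beta)$ and all $1\le L\le K$, there is an algorithm with
\[
\sup_M\PP_M\big(R_K>C_{\beta,D}\,L^{1-\gamma}K^\gamma\big)\le e^{-L}.
\]
\item Let $\beta<1/2$, $K\ge3$ and $\log K\le L\le cK/\log^6K$. There is a finite class of finite MDPs with $H=3$, known rewards and $\gapstar=1/2$, on which a base algorithm has expected regret at most $7n^\beta$ for all $n$, but every algorithm has
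\[
\max_M\PP_M\Big(R_K>\frac{L^{1-\gamma}K^\gamma}{6400\log^2K}\Big)>e^{-L}.
\]
\end{enumerate}
\end{theorem}

For $\beta\ge1/2$ we have $\gamma=\beta$, and Theorem~\ref{thm:profile}(b), applied to a constant profile, shows that (a) is tight up to constants. For $\beta<1/2$ we have $\gamma>\beta$, and (a) is tight up to a factor $\log^2K$, which we do not remove. The hard classes depend on $K$, and the one in (b) also on $L$. A particular class may of course admit better tails.

The case $\beta=0$, $L=\log K$ shows the role of ties. Suppose the expected regret is bounded and the gap is constant. If optimal actions are unique, Theorem~\ref{thm:race} with $\theta=0$ and $m$ of order $\log K$ gives regret $\mathcal O(\log^2K)$ with probability $1-1/K$. If they are not, the best general guarantee is $\widetilde\Theta(K^{1/3})$.

\section{Proof sketch}

\paragraph{One good copy limits all the others.}
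In Algorithm~\ref{alg:race}, most copies have deficit $\mathcal O(w_K)$ throughout their run. A stage stops when half of the copies have finished, so one of these good copies is always available. No copy is therefore advanced much beyond this deficit. A bad copy can lose only $\mathcal O(w_K)$, plus audit noise, plus a multiple of the loss of the reference.

\paragraph{The reference improves geometrically.}
Bad copies supply a small share of the next reference. The inherited error therefore shrinks by a factor $4$ per stage, while the stage length only doubles.

\paragraph{Truncation gives the tail.}
The regret of each copy is in effect truncated at scale $w_K$, and its mean is at most $\rho_M(n_i)$. Audits are never shown to the copies, so the exponential moment of a truncated regret can be bounded in terms of its mean. A Chernoff bound gives Theorem~\ref{thm:race}.

\paragraph{Where $1/(3-2\beta)$ comes from.}
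With copies of length $n$, the baseline is $Kn^{\beta-1}$ and the fluctuation is $L\sqrt n$. These balance at $L^{1-\gamma}K^\gamma$. In the hard class, the learner pays for hints, each of which is a policy that is optimal or, rarely, $\eps$-suboptimal. Telling which takes about $\eps^{-2}$ episodes. The learner must either keep paying for hints or rely on a few, and those few may all be faulty.

\section{Proof Analysis}

\subsection{Proof of Theorem~\ref{thm:race}}

Write $\rho=\rho_M(n_I)$, $\omega=\omega_M(n_I)$, $w=\rho+\omega$ and $B=B_K$. Inequality \eqref{eq:omega} holds with this $\omega$ for every $n\le n_I$. Stage $I$ lasts at least $3T_I/2\ge K$ episodes, so it suffices to bound the regret of the complete stages $0,\dots,I$.

At the start of stage $i$, generate in advance the entire run of each copy, together with all $n_i$ of its reference draws and audits. The selection rule only decides how long a prefix of each run is executed. This construction has the same law as the algorithm. Given the earlier stages, the $m_i$ runs are independent and identically distributed.

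Let $a_i=\E_{\pi'\sim\nu_i}\Delta(\pi')$. For copy $j$ of stage $i$, let $U_{ij}(t)$ be the sum of $\Delta$ over its first $t$ proposals, and let $F_{ij}(t)$ be its deficit after $t$ steps. Let $X_{ij}$ be the value of $U_{ij}$ at the end of the executed prefix, and put $X=\sum_{i\le I}\sum_jX_{ij}$. Let $W$ be the sum of $\Delta(\pi')$ over all the reference draws generated for stages $0,\dots,I$. Each executed proposal is played twice, so
\begin{equation}\label{eq:decomp}
R_K\le2X+W.
\end{equation}
By the definition of $\nu_{i+1}$, and since $T_{i+1}=2T_i$ and $T_0\le B$,
\begin{equation}\label{eq:ref}
\frac{T_i}2\,a_{i+1}\le\sum_jX_{ij},\qquad\text{and hence}\qquad\sum_{i=0}^IT_ia_i\le B+4X.
\end{equation}

\paragraph{Audit noise.}
Condition on the earlier stages and on all the proposals of copy $j$. Its audits are then independent. By Lemma~\ref{lem:audit} and \eqref{eq:omega}, the audit $Z\in[-1,1]$ of a proposal $\pi$ satisfies
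\[
\E Z=\Delta(\pi)-a_i,\qquad\E Z^2\le\frac\omega2\big(\Delta(\pi)+a_i\big)+\frac{\omega^2}{n_i}.
\]
Since $\omega\ge1$ and $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E e^{Z/\omega}\le\exp\Big(\frac{3\Delta(\pi)}{2\omega}+\frac1{n_i}\Big),\qquad
\E e^{-Z/\omega}\le\exp\Big(\frac{3a_i-\Delta(\pi)}{2\omega}+\frac1{n_i}\Big).
\]
Define
\[
\xi_{ij}=\max_{0\le t\le n_i}\max\Big\{F_{ij}(t)-\tfrac32U_{ij}(t),\ \tfrac12U_{ij}(t)-\tfrac32ta_i-F_{ij}(t)\Big\}\ \ge0.
\]
Apply Ville's maximal inequality to the two resulting exponential supermartingales. Still conditionally on the proposals, we get
\begin{equation}\label{eq:xi}
\PP(\xi_{ij}>\omega y)\le2e^{1-y}\quad(y\ge0),\qquad\text{and so}\qquad\E e^{\xi_{ij}/(2\omega)}\le1+2e<7.
\end{equation}

\paragraph{The good event.}
Call a copy \emph{good} if $U_{ij}(n_i)\le200\rho$ and $\xi_{ij}\le200\omega$. By Markov's inequality and \eqref{eq:xi}, a copy is bad with probability at most $1/200+2e^{-199}\le1/192$. Call stage $i$ \emph{good} if at most $m_i/24$ of its copies are bad and $\sum_j\xi_{ij}\le6\omega m_i$. By Chernoff bounds, the stage fails to be good with probability at most
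\[
(e/8)^{m_i/24}+7^{m_i}e^{-3m_i}\le2e^{-m_i/24}.
\]
Let $\mathcal G$ be the event that stages $\ell,\dots,I$ are all good. Then $\PP(\mathcal G^c)\le2\sum_{i=\ell}^Ie^{-m_i/24}$.

\paragraph{Regret of one copy.}
The deficit of a good copy never exceeds $\frac32\cdot200\rho+200\omega\le300w$. While a good stage is running, fewer than half of its copies have finished, so some good copy is unfinished. The selected copy thus has deficit at most $300w$ before its step. Consequently every copy ends the stage with deficit at most $301w$. The definition of $\xi_{ij}$ now gives
\begin{equation}\label{eq:one}
X_{ij}\le602w+2\xi_{ij}+3n_ia_i.
\end{equation}

\paragraph{Contraction.}
In a good stage, use $X_{ij}\le200\rho$ for the good copies and \eqref{eq:one} for the bad ones. By \eqref{eq:ref},
\[
\frac{T_i}2a_{i+1}\le614\,wm_i+\frac{m_i}{24}\cdot3n_ia_i,\qquad\text{that is,}\qquad a_{i+1}\le\frac{a_i}4+\frac{1228w}{n_i}.
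\]
Since $a_\ell\le1$ and $n_{i+1}\le2n_i$, induction gives $a_i\le4^{\ell-i}+4912w/n_i$ on $\mathcal G$ for $\ell\le i\le I$. We substitute this in \eqref{eq:one} and also use $X_{ij}\le U_{ij}(n_i)$, obtaining
\[
X_{ij}\le3n_i4^{\ell-i}+\Xi_{ij},\qquad\text{where }\ \Xi_{ij}=\min\{U_{ij}(n_i),\,16000w+2\xi_{ij}\}.
\]
The stages before $\ell$ contribute at most $\sum_{i<\ell}T_i\le T_\ell$ to $X$, and $\sum_{i\ge\ell}3T_i4^{\ell-i}\le6T_\ell$. Therefore
\begin{equation}\label{eq:X}
X\le7T_\ell+\sum_{i\le I}\sum_j\Xi_{ij}\qquad\text{on }\mathcal G.
\end{equation}

\paragraph{Concentration.}
Let $\lambda=1/(16000w)$. From $e^y\le1+ye^y$ we have
\[
e^{\lambda\Xi_{ij}}\le1+\lambda U_{ij}(n_i)\cdot e\cdot e^{\xi_{ij}/(2\omega)}.
\]
Integrate first over the audits, using \eqref{eq:xi}, and then over the proposals. Given the earlier stages, this yields $\E e^{\lambda\Xi_{ij}}\le\exp(20\lambda\rho_M(n_i))$. Multiplying over the copies and conditioning stage by stage,
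\[
\PP\Big(\sum_{i\le I}\sum_j\Xi_{ij}>20B+16000\,uw\Big)\le e^{-u}.
\]
By Lemma~\ref{lem:mart}(b), $W\le2\sum_{i\le I}T_ia_i+u$ except with probability $e^{-u}$. On $\mathcal G$ and outside these two exceptional events, \eqref{eq:decomp}, \eqref{eq:ref} and \eqref{eq:X} give
\[
R_K\le10X+2B+u\le C(B+T_\ell+uw).\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:mean}}

Since $X_{ij}\le U_{ij}(n_i)$, we have $\E X\le B$. By \eqref{eq:ref}, $\E W=\E\sum_{i\le I}T_ia_i\le5B$. The claim follows from \eqref{eq:decomp}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:profile}}

\paragraph{Part (a).}
Write $V^*=V_0^*(s_0)$, and generate an infinite run of each copy in advance. These runs are independent. Since $1+q=1/(1-\beta)\ge2$, the choice of $n_j$ ensures
\[
D^{1-\beta}n_j^\beta\le\eps_jn_j,\qquad1/\eps_j\le\eps_jn_j,\qquad b_j+1\le35D\eps_j^{-q}.
\]
The regrets of the successive blocks of copy $j$ are i.i.d.\ with mean at most $\eps_jn_j$. By Lemma~\ref{lem:mart}(c), with probability at least $15/16$ its regret after $t$ episodes is at most $16\eps_j(t+n_j)$ for all $t$. By Lemma~\ref{lem:mart}(a), with probability at least $1-e^{-8}$ its total return falls short of the total value of its policies by at most $\eps_jt+1/\eps_j$ for all $t$. So with probability at least $1-e^{-2}$,
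\begin{equation}\label{eq:goodcopy}
Y_j(t)+b_j\ge t\,(V^*-17\eps_j)\qquad\text{for all }t.
\end{equation}

Fix $j$ and put $v=V^*-17\eps_j$. With probability at least $1-e^{-2j}$, one of the copies $1,\dots,j$ satisfies \eqref{eq:goodcopy}. Its index is then always at least $v$, and so is the index of every selected copy. Consider the last time at which a copy $l$ is selected. Since $v\le1$ and returns are nonnegative, its final counter satisfies $Y_l(t_l)\ge vt_l-b_l-1$. This inequality also holds if $t_l=0$. Let $G_k$ be the return of episode $k$. Summing over $l$ and using \eqref{eq:budget},
\[
KV^*-\sum_{k=1}^KG_k\le17\eps_jK+\sum_{l=1}^J(b_l+1)\le17x_j+35x_1.
\]
By the Azuma--Hoeffding inequality, $R_K$ exceeds the left side by more than $\sqrt{Kj}$ with probability at most $e^{-2j}$. Condition \eqref{eq:budget} gives $jK/x_j\le x_1\le x_j$, so $\sqrt{Kj}\le x_j$. Hence $\PP(R_K>53x_j)\le2e^{-2j}\le e^{-j}$.

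\paragraph{Part (b): the class.}
Each action at $s_0$, called an arm, leads to a winning state with reward $1$ or to a losing state with reward $0$. One \emph{safe} arm wins with probability $1/2$. For each $i\ge2$ with $\eps_i:=2^{-i}\ge1/K$ there is a group of $A_i=\lceil D\eps_i^{1-q}\rceil\le2D\eps_i^{1-q}$ arms. In the instance $M_0$, every arm of group $i$ is \emph{low} and wins with probability $1/2-\eps_i$. The instance $M_{i,a}$ differs only in that arm $a$ of group $i$ is \emph{high} and wins with probability $1/2+\eps_i$.

\paragraph{Part (b): the rate.}
Given $n$, put $\eps=(D/n)^{1-\beta}$, so that $\eps n=D\eps^{-q}=D^{1-\beta}n^\beta$. Go through the arms of the groups with $\eps_l>\eps$, in decreasing order of $\eps_l$. Play each arm until the sum of $1/2-G$ over its plays reaches $z_l=\eps_l^{-1}\log(e\eps_l/\eps)$, and then discard it. If all these arms are discarded, play the safe arm.

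By Wald's identity, a low arm of group $l$ is played at most $2z_l/\eps_l$ times in expectation. The expected loss from low arms, measured against the safe arm, is thus at most
\[
\Phi=\sum_{l:\eps_l>\eps}2A_lz_l\le4D\sum_{l:\eps_l>\eps}\eps_l^{-q}\log(e\eps_l/\eps)\le CD\eps^{-q}.
\]
In $M_{i,a}$, every episode not spent on the high arm costs an extra $\eps_i$. If $\eps_i\le\eps$, these extra costs total at most $\eps n$. Suppose $\eps_i>\eps$. The arms tested before the high arm have $\eps_l\ge\eps_i$, so their expected extra cost is at most $\Phi$. By Lemma~\ref{lem:mart}(a), the high arm is discarded with probability at most $e^{-8\eps_iz_i}\le\eps/\eps_i$, which adds at most $\eps n$. The expected regret is therefore at most $2\Phi+\eps n\le CD^{1-\beta}n^\beta$.

\paragraph{Part (b): the lower bound.}
Suppose an algorithm meets the profile. Let $R_k^0$ be the regret of its first $k$ actions computed with the means of $M_0$. This is a function of the actions alone. Let $\tau=K\wedge\min\{k:R_k^0>x_1\}$ and $\mathcal E=\{R_K^0\le x_1\}$. The event $\mathcal E$ is determined at time $\tau$, and $\PP_0(\mathcal E)\ge1-1/e$.

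Put $J_i=\#\{j:x_j<\eps_iK/2\}$, and suppose $J_i\ge1$. On $\mathcal E$, arm $(i,a)$ is played at most $x_1/\eps_i<K/2$ times, so the regret in $M_{i,a}$ exceeds $\eps_iK/2>x_{J_i}$. Thus $\PP_{i,a}(\mathcal E)\le e^{-J_i}$.

Let $N_{i,a}$ count the plays of this arm up to time $\tau$, and let $\mathrm{kl}$ denote binary relative entropy. We have $\mathrm{kl}(\frac12-\eps_i,\frac12+\eps_i)\le9\eps_i^2$. The chain rule and the data-processing inequality give
\[
9\eps_i^2\,\E_0N_{i,a}\ge\mathrm{kl}(1-e^{-1},e^{-J_i})\ge J_i/8.
\]
For the last step, the divergence exceeds $0.14$ when $J_i=1$, and it is at least $(1-e^{-1})J_i-\log2$ when $J_i\ge2$. Summing over all arms,
\[
\tfrac54x_1\ge\E_0R_\tau^0=\sum_{i,a}\eps_i\E_0N_{i,a}\ge\frac D{72}\sum_iJ_i\eps_i^{-q}.
\]
Since $1\le x_j\le K/16$, each $j$ has a group $i$ with $2x_j/K<\eps_i\le4x_j/K$, and $j$ is counted in that $J_i$. The last sum is therefore at least $4^{-q}\sum_j(K/x_j)^q$.\hfill$\square$

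\subsection{Proof of Theorem~\ref{thm:exponent}}

\paragraph{Part (a).}
For $\beta\ge1/2$, let $J=\lceil L\rceil$ and $x=(JD)^{1-\beta}K^\beta$. If $x>K$ there is nothing to prove. Otherwise the constant profile $x_1=\dots=x_J=x$ satisfies \eqref{eq:budget}, and Theorem~\ref{thm:profile}(a) applies.

For $\beta<1/2$, run Algorithm~\ref{alg:race} with $\theta=1-2\gamma>0$ and $m=2\lceil C_\beta L\rceil$. The numbers $m_i$ grow geometrically, so a large $C_\beta$ ensures $2\sum_{i\ge0}e^{-m_i/24}\le e^{-L}/2$. If $m\ge K$ the claim is trivial. Otherwise $2^I\le2K/m$. We have $n_i\le2^{2\gamma i}$, $m_i\le2m2^{(1-2\gamma)i}$ and $1-2\gamma+2\gamma\beta=\gamma$. Hence
\[
B_K\le2Dm\sum_{i\le I}2^{\gamma i}\le CDm(K/m)^\gamma,\qquad w_K\le CD(K/m)^\gamma.
\]
Now apply Theorem~\ref{thm:race} with $\ell=0$ and $u=L+2$.

\paragraph{Part (b): parameters.}
Here $\gamma=1/(3-2\beta)\in[1/3,1/2)$ and $q\in[0,1)$. Let $J=\lfloor L/\log K\rfloor$, and let $\eps$ be the power of two in $[(J/K)^\gamma,2(J/K)^\gamma)$. Put
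\[
\eta=\eps^{2-2\beta},\qquad t_0=\Big\lfloor\frac1{100\eps^2\log K}\Big\rfloor,\qquad y=J\eps t_0,\qquad p_0=\tfrac12\eps^{1-2\beta}.
\]
Take $c=6400^{-3}$ in the statement. Then $K\ge1024$, $K^{-1/2}\le\eps\le1/8$, $\eta\le\eps$ and $t_0\ge1$. Using $\eps\eta K\ge J\ge L/(2\log K)$, we get
\begin{equation}\label{eq:y}
\frac{\eta K}{100}\ \ge\ y\ \ge\ \frac{J}{200\,\eps\log K}\ \ge\ \frac{L^{1-\gamma}K^\gamma}{800\log^2K}\ \ge\ 8L.
\end{equation}
Let $\mathcal P$ consist of $1$ and the numbers $2^kp_0<1$ with $k\ge0$. Set $\kappa_1=1$, and $\kappa_p=(p\eps)^{-q}\ge1$ for $p<1$.

\paragraph{The class.}
Let $N$ be a large power of two. There are $N$ \emph{context} states, each with $N^2$ actions. An instance specifies, for every context $z$, a set $\mathcal C_z$ of $N^2/2$ \emph{correct} actions. The class contains all such choices. The actions at $s_0$ are as follows.
\begin{itemize}[leftmargin=*]
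\item The action \textsf{play} leads to a uniform context. There, a correct action leads to the winning state, which has reward $1$, with probability $1/2$. A wrong action never does.
\item For $p\in\mathcal P$, the action $\textsf{ask}(p)$ gives return $0$. With probability $1/\kappa_p$ it leads to a state that names a \emph{hint} $f$, which is a map from contexts to actions. Otherwise it leads to a null state. The hint is \emph{faulty} with probability $p$ and \emph{sound} otherwise, and this label is not observed. A faulty hint has a uniformly random error set of $2\eps N$ contexts, and a sound hint has an empty one. Given the error set, the values $f(z)$ are independent. Each is uniform outside $\mathcal C_z$ if $z$ is in the error set, and uniform on $\mathcal C_z$ otherwise.
\end{itemize}
The optimal value is $1/2$, and every positive gap equals $1/2$. To \emph{follow} $f$ is to choose \textsf{play} and then $f(z)$. This has value $1/2$ if $f$ is sound and $1/2-\eps$ if it is faulty.

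\paragraph{The expected regret.}
Given $n$, let $p^*=n^{\beta-1}/\eps$. There are three cases.

If $p^*\ge1$, use $\textsf{ask}(1)$ once and follow the hint. The regret is at most $1/2+\eps n\le2n^\beta$.

If $p_0\le p^*<1$, choose $p\in\mathcal P\cap(p^*/2,p^*]$. Use $\textsf{ask}(p)$ until a hint arrives, and follow it. The expected regret is at most $\kappa_p/2+p\eps n\le2n^\beta$.

If $p^*<p_0$, then $n>\eps^{-2}$, and we proceed in rounds. In each round, obtain a hint with $\textsf{ask}(p_0)$ and follow it until the sum of $1/2-\eps/2-G$ over its uses reaches $1/\eps$. By Wald's identity, a faulty hint costs at most $4/\eps$ in expectation. A round thus costs at most $\kappa_{p_0}/2+4p_0/\eps\le3\eps^{-2\beta}$. By Lemma~\ref{lem:mart}(a), a sound hint is abandoned with probability at most $e^{-4}$. So each round lasts forever with probability at least $(1-e^{-4})/2>3/7$. The expected regret is at most $7\eps^{-2\beta}\le7n^\beta$.

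\paragraph{An idealized experiment.}
Fix any learner. Let $\Gamma$ be half the number of its $K$ episodes in which it asks or takes a wrong action. In the \emph{idealized experiment}, hints and their labels arrive with the probabilities above, and contexts are uniform. The maps $f$ are uniformly random, subject to taking distinct values at each context, and are independent of the labels. If the action at a context agrees with a hint already received, we say that the episode \emph{uses} that hint. The action is then wrong with probability $2\eps$ if the hint is faulty, and never if it is sound. Any other action at a context is \emph{blind} and is wrong with probability $1/2$. These coins are independent.

By Lemma~\ref{lem:ideal}, the law of $\Gamma$ on a uniformly random instance is arbitrarily close to its idealized law when $N$ is large. Write $\PP^\circ$ for the idealized law, and define
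\[
\widehat R=\tfrac12\#\{\text{asks}\}+\tfrac14\#\{\text{blind episodes}\}+\eps\,\#\{\text{uses of faulty hints}\}.
\]
This is the sum of the conditional means of the increments of $\Gamma$, given the labels, the past and the current action. We claim that
\begin{equation}\label{eq:claim}
\PP^\circ(\widehat R\ge y)\ge4e^{-L}.
\end{equation}

\paragraph{Change of measure.}
Given the learner's observations, the labels are independent. A hint obtained from $\textsf{ask}(p)$ is faulty with posterior probability $p\Lambda/(p\Lambda+1-p)$, where $\Lambda$ is the likelihood ratio of its returns. After $t$ uses with returns $G_1,\dots,G_t$,
\begin{equation}\label{eq:LR}
\log\Lambda=\frac t2\log(1-4\eps^2)-\log\frac{1+2\eps}{1-2\eps}\sum_{s\le t}\Big(G_s-\frac12\Big).
\end{equation}
If $\Lambda\ge1/2$, the posterior probability is at least $p/2\ge p_0/2$.

Say that a hint \emph{matures} just after its $t_0$-th use. We may generate the observations and labels under $\PP^\circ$ as follows. Returns of an immature hint are drawn from the posterior predictive law. The label is drawn from the posterior when the hint matures, or after episode $K$ if it never does. Define $\widetilde\PP$ by the same procedure, except that the first $J$ hints to mature are declared faulty.

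Let $\mathcal E$ be the event that every hint has $\Lambda\ge1/2$ throughout its first $t_0$ uses. The two procedures differ in at most $J$ draws, and on $\mathcal E$ each forced outcome has probability at least $p_0/2$ under $\PP^\circ$. Also $p_0/2\ge\eps/4\ge8/K$. Hence
\begin{equation}\label{eq:com}
\PP^\circ(\widehat R\ge y)\ge(p_0/2)^J\,\widetilde\PP(\mathcal E,\ \widehat R\ge y)\ge8e^{-L}\,\widetilde\PP(\mathcal E,\ \widehat R\ge y).
\end{equation}

\paragraph{Regret under $\widetilde\PP$.}
Every return has conditional mean at most $1/2$. By the maximal Azuma--Hoeffding inequality, for any one hint the sum in \eqref{eq:LR} stays below $1/(10\eps)$ for all $t\le t_0$, except with probability $\exp(-1/(50\eps^2t_0))\le K^{-2}$. When it does,
\[
\log\Lambda\ge-3\eps^2t_0-\frac{5\eps}{10\eps}>-\log2.
\]
There are at most $K$ hints, so $\widetilde\PP(\mathcal E^c)\le1/K$.

Give a hint from $\textsf{ask}(p)$ the \emph{price} $\kappa_p$. Each ask yields a price of conditional mean $1$. Let $\mathcal E'$ be the event that the hints from the first $\lfloor\eta K/16\rfloor$ asks have total price at most $\eta K/2$. By Markov's inequality, $\widetilde\PP(\mathcal E')\ge7/8$.

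Condition on the observations and the mature labels, and suppose that $\mathcal E\cap\mathcal E'$ holds. Let $K_0$ be the number of asks and blind episodes. If at least $J$ hints mature, then $\widehat R\ge J\eps t_0=y$. If $K_0\ge\eta K/16$, then $\widehat R\ge\eta K/64\ge y$.

In the remaining case, every mature hint is faulty and the total price of all hints is at most $\eta K/2$. Let $K_1$ be the total number of uses of mature hints. The conditional mean $\overline R$ of $\widehat R$ satisfies
\[
\overline R\ge\frac{K_0}4+\eps K_1+\frac12\sum_{f\text{ immature}}p_f\,\eps\,t_f,
\]
where $p_f$ is the parameter of $f$ and $t_f<t_0$ is its number of uses. Moreover,
\[
\kappa_p+p\eps t\ge\eta t\qquad\text{for all }p\in\mathcal P\text{ and }t\le\eps^{-2}.
\]
This is clear if $p\eps\ge\eta$. Otherwise $p<1$, and $\kappa_p\ge\eta^{-q}=\eta\eps^{-2}$. Summing over the immature hints and using $K_0+K_1+\sum_ft_f=K$, we get $2\overline R+\eta K/2\ge\eta K$. Thus $\overline R\ge\eta K/4\ge25y$.

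Conditionally, $\widehat R$ is a nonnegative constant plus a sum of independent variables in $[0,\eps t_0]$. Its variance is at most $\eps t_0\overline R\le y\overline R$. By Chebyshev's inequality, $\widehat R\ge\overline R/2\ge y$ except with probability $4y/\overline R\le4/25$. Altogether,
\[
\widetilde\PP(\mathcal E,\ \widehat R\ge y)\ge1-\frac1K-\frac18-\frac4{25}\ge\frac12.
\]
With \eqref{eq:com}, this proves \eqref{eq:claim}.

\paragraph{Return to the MDP.}
By \eqref{eq:claim} and Lemma~\ref{lem:mart}(b), $\PP^\circ(\Gamma>y/2-L)\ge3e^{-L}$. Choose $N$ so that the error in Lemma~\ref{lem:ideal} is less than $e^{-L}$. This choice does not depend on the learner. Then some instance $M$ has $\PP_M(\Gamma>y/2-L)>2e^{-L}$.

In $M$, the increment of $\Gamma$ in episode $k$ has conditional mean $\Delta(\pi^k)$. Lemma~\ref{lem:mart}(b) gives $\PP_M(\Gamma\ge2R_K+L)\le e^{-L}$. Therefore $\PP_M(R_K>y/4-L)>e^{-L}$. By \eqref{eq:y}, $y/4-L\ge y/8\ge L^{1-\gamma}K^\gamma/(6400\log^2K)$.\hfill$\square$

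\appendix
\section*{Appendix}

\begin{lemma}\label{lem:audit}
The function $\dis$ is symmetric, and the audit satisfies $\E Z(\pi,\pi')=\Delta(\pi)-\Delta(\pi')$ and $\E Z(\pi,\pi')^2\le2\,\dis(\pi,\pi')$. Moreover, \eqref{eq:omega-bounds} holds.
\end{lemma}

\begin{proof}
The trajectory laws of $\pi$ and $\pi'$ coincide on the set of trajectories consistent with both, because they use the same kernels there. This set thus has the same probability under both laws, which proves symmetry. It also contributes equally to both values, which proves the formula for $\E Z$. The second-moment bound holds because $Z^2$ is at most the sum of the two indicators.

Since $\dis\le1$, the choice $\omega=\sqrt{2n}$ satisfies \eqref{eq:omega}. Now suppose that optimal actions are unique, and let $\pi^*$ be the optimal policy. Then
\[
\Delta(\pi)=\E_\pi\sum_h\gap_h(s_h,a_h)\ge\gapstar\,\dis(\pi,\pi^*).
\]
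The trajectories consistent with all of $\pi,\pi',\pi^*$ have probability at least $1-\dis(\pi^*,\pi)-\dis(\pi^*,\pi')$ under $\pi^*$, and the same probability under $\pi$. Hence $\dis(\pi,\pi')\le(\Delta(\pi)+\Delta(\pi'))/\gapstar$, and $\omega=4/\gapstar$ satisfies \eqref{eq:omega}.
\end{proof}

\begin{lemma}[Standard inequalities]\label{lem:mart}
Let $X_k\in[0,1]$ be adapted random variables with conditional means $\mu_k$, and let $a,b,u\ge0$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item For either sign, $\PP(\exists t:\pm\sum_{k\le t}(X_k-\mu_k)\ge at+b)\le e^{-8ab}$.
\item For sums over a fixed finite range, $\PP(\sum X_k\ge2\sum\mu_k+u)\le e^{-u}$ and $\PP(\sum\mu_k\ge2\sum X_k+2u)\le e^{-u}$.
\item If $V_1,V_2,\dots$ are i.i.d.\ and nonnegative, then $\PP(\sup_kk^{-1}\sum_{l\le k}V_l>\lambda)\le\E V_1/\lambda$ for $\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
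For (a), Hoeffding's lemma shows that $\exp(\pm8a\sum_{k\le t}(X_k-\mu_k)-8a^2t)$ is a supermartingale, and Ville's inequality applies. For (b), convexity gives the conditional bounds $\E e^{X_k}\le e^{2\mu_k}$ and $\E e^{-X_k}\le e^{-\mu_k/2}$. Apply Markov's inequality to the corresponding products. Part (c) is Doob's inequality for the reverse martingale of averages.
\end{proof}

\begin{lemma}\label{lem:ideal}
In the proof of Theorem~\ref{thm:exponent}(b), let $K'=K|\mathcal P|$. For every learner, the law of $\Gamma$ on a uniformly random instance is within $CK'^2/N$ of its law under $\PP^\circ$ in total variation.
\end{lemma}

\begin{proof}
We may assume $N\ge2K'$. Draw in advance one potential hint for each episode and each $p\in\mathcal P$. Denote these hints by $f_1,\dots,f_{K'}$ and their error sets by $E_1,\dots,E_{K'}$. At each context, draw their values without replacement instead of independently. This changes the law by at most $N\binom{K'}2\cdot2/N^2\le K'^2/N$.

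Now average over the instance. By symmetry among actions, the tuples $(f_l(z))_{l\le K'}$ are uniform tuples of distinct actions. They are independent across $z$, and independent of the labels and error sets. Given all these variables, $\mathcal C_z$ contains $f_l(z)$ exactly when $z\notin E_l$. The rest of $\mathcal C_z$ is a uniform subset, of the required size, of the other actions, independently across $z$.

Condition on the labels and expose the episodes in order. No context is repeated, except with probability $K^2/N$. Consider a new context $z$. A blind action coincides with the value of an unreceived potential hint with probability $\mathcal O(K'/N^2)$. Otherwise it is wrong with probability $1/2+\mathcal O(K'/N^2)$. If a faulty hint $f_l$ is used, at most $K$ memberships in $E_l$ have been exposed so far. Hence $z\in E_l$ has conditional probability $2\eps+\mathcal O(K/N)$. A sound hint is never wrong. Each episode can thus be coupled with its idealized version with error $\mathcal O(K'/N)$, and summing over the $K$ episodes completes the proof.
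\end{proof}

\end{document}
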